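# Universal Gaussian Quantization with Side-Information of Unknown Covariance: The Exact Rate-Distortion Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantization of a white Gaussian vector for a decoder with jointly Gaussian side information, when the encoder knows neither the eigenvalues nor the eigenbasis of the noise covariance matrix. The encoder writes one bit string and the decoder reads a prefix of it. We allow shared randomness, keep the eigenvalues in a fixed positive interval and the rates bounded, and let the dimension grow. We determine all collections of (spectrum, rate, distortion) triples that one string can serve, under both the excess-distortion and the mean-square criterion. Layered isotropic Gaussian quantization with scheduled hashing is optimal, although the decoders are not degraded. For the excess-distortion criterion and a target distortion not exceeding the lower end of the interval, we also find the exact price of universality. It is positive for every nondegenerate interval, and its supremum is half a bit per coordinate.

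## I. Introduction

Wyner and Ziv [1] found the least rate at which a source can be quantized for a decoder holding side information. In the Gaussian case the encoder observes $\mathbf X\in\mathbb R^N$, the decoder observes $\mathbf Y$, and $\mathbf X=\mathbf Y+\mathbf Z$. The optimal code is tuned to the law of the noise $\mathbf Z$, which an encoder seldom knows. Jha [2] studied a universal version in which $\mathbf Z$ is white with unknown variance. There, the encoder prepares a single string and the decoder downloads as much of it as its noise level requires. For white noise this costs no extra rate. We ask what is possible when the entire $N\times N$ covariance matrix $\mathbf K$ of $\mathbf Z$ is unknown to the encoder.

Such an encoder faces one decoder for each candidate $\mathbf K$, so the question is an instance of the Heegard–Berger problem [3]. White noises are ordered by their variance, and Tian and Diggavi [4] solved that case for any number of decoders and any order of downloads. Covariance matrices are not totally ordered. For non-degraded vector Gaussian side information, the closest exact results are those of Watanabe [5] and of Unal and Wagner [6], who treat two decoders under particular distortion constraints. Bounds for many decoders and for uncertain channels appear in [7], [8], and Zamir [9] showed that a fixed additive test channel loses at most half a bit. Harbuzova, Ordentlich and Polyanskiy [10] considered a related problem without side information, in which the *decoder* does not know the quadratic distortion measure. They showed that isotropic codebooks lose at most $0.11$ bit there.

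We determine the exact region for unknown $\mathbf K$ (Theorem V.5). It covers arbitrarily many decoders, each with its own noise spectrum, download rate and distortion, and with no ordering among them. An optimal encoder forms a chain of isotropic Gaussian descriptions of increasing precision and sends hashes of them. The only design choice is how many hash bits to spend on each precision, and when.

We then solve this design problem for the natural extension of the question in [2] (Theorem V.7). Suppose that the eigenvalues of $\mathbf K$ lie in $[\sigma_0^2,\sigma_1^2]$, and that distortion $\Delta\le\sigma_0^2$ is required with high probability. We find the least worst-case excess over the Wyner–Ziv rate. When $\Delta\le\sigma_0^2/2$ it equals
$$
\max_{0\le p\le1}\ \frac{1-p}{2}\log(1+t_0-t_p)+\frac p2\log(1+t_1-t_p),\qquad t_p:=\frac{\Delta}{\sigma_0^{2(1-p)}\sigma_1^{2p}} .
$$

The main work is the converse. After conditioning on a negligible amount of information, the performance of an arbitrary encoder against randomly rotated noise is determined by its performance against white noise. The formula expressing this has the form predicted for rotationally invariant linear estimation [14]–[17]. For i.i.d. priors, that prediction was proved for special designs in [18] and at high temperature in [19]. We need it for the priors that an arbitrary encoder creates, and we prove it in that form. The use of a Hamilton–Jacobi equation together with concavity is inspired by Chen, Mourrat and Xia [20]. The passage from concentration of information to concentration of the error is a familiar idea, cf. [21]. The achievability part combines nested binning [4], incremental hashing [11] and the likelihood encoder [12], [13].

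Our results are first-order limits, and our codes are random rather than efficient. The converse uses all eigenbases, so it does not apply to an encoder that knows $\mathbf K$ to be, say, Toeplitz.

*Notation.* Logarithms are natural, and a string of rate $R$ has $\lfloor NR/\log2\rfloor$ bits. We write $I(\cdot\wedge\cdot)$ for mutual information, $\mathtt d_{\mathtt{TV}}$ for total variation distance, $\|\cdot\|_F$ for the Frobenius norm and $\mathbf 1$ for the all-ones vector. The vector $\mathbf W$ is standard Gaussian noise, independent of the channel input. Constants $\kappa$ do not depend on $N$ and may change from line to line. The encoder and the decoder are called $\mathtt P_1$ and $\mathtt P_2$.

## II. Preliminaries

*a) Gaussian channels.* We use the first two derivatives of mutual information with respect to a matrix signal-to-noise ratio.

**Lemma II.1** ([23], [24])**.** *Let $\mathbf X$ be a bounded random vector. For $\mathbf S\succ0$ put $f(\mathbf S)=I(\mathbf X\wedge\mathbf S^{1/2}\mathbf X+\mathbf W)$ and $\mathbf C=\mathtt{cov}(\mathbf X\mid\mathbf S^{1/2}\mathbf X+\mathbf W)$. Then $f$ is twice differentiable, and for symmetric $\mathbf H$,*
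$$
Df(\mathbf S)[\mathbf H]=\tfrac12\mathbb E\operatorname{tr}(\mathbf{CH}),\qquad D^2f(\mathbf S)[\mathbf H,\mathbf H]=-\tfrac12\mathbb E\operatorname{tr}(\mathbf{CHCH}).\tag{1}
$$

In particular $f$ is concave. Also $I(\mathbf X\wedge\mathbf{AX}+\mathbf W)=f(\mathbf A^T\mathbf A)$ for invertible $\mathbf A$.

*b) Concentration.* If $\varphi$ is $b$-Lipschitz on $\mathbb R^N$, then $\mathtt{var}\,\varphi(\mathbf W)\le b^2$. If $\varphi$ is $b$-Lipschitz on $SO(N)$ for the Frobenius norm and $\mathbf O$ is Haar distributed, then $\mathtt{var}\,\varphi(\mathbf O)\le\kappa b^2/N$ with $\kappa$ universal [25, Ch. 5].

*c) Soft covering.* The following bound underlies the likelihood encoder.

**Lemma II.2** ([12])**.** *If $V(1),\dots,V(n)$ are i.i.d. with law $P_V$, then for every real $a$,*
$$
\mathbb E\,\mathtt d_{\mathtt{TV}}\Big(\frac1n\sum_{w}P_{X|V=V(w)},\,P_X\Big)\le P_{XV}\Big(\log\frac{dP_{X|V}}{dP_X}>a\Big)+\frac12\sqrt{e^a/n}.
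$$

*d) Concave functions.* Suppose that differentiable concave functions $F_N$ converge pointwise to a finite function $F$ on an open convex set. Then $\nabla F_N\to\nabla F$ wherever $F$ is differentiable. A limit of gradients of $F$ at points tending to $s$ is a supergradient at $s$ [26]. By Alexandrov's theorem, $F$ has a second-order Taylor expansion at almost every point [27].

## III. Problem Formulation

Party $\mathtt P_1$ observes $\mathbf X\sim\mathcal N(0,\sigma_x^2\mathbf I_N)$ and party $\mathtt P_2$ observes $\mathbf Y$. Here $\mathbf X=\mathbf Y+\mathbf Z$, the vectors $\mathbf Y$ and $\mathbf Z$ are independent centred Gaussians, and $\mathtt{cov}(\mathbf Z)=\mathbf K$.

**Assumption 1.** *The eigenvalues of $\mathbf K$ lie in $\mathcal I=[\sigma_0^2,\sigma_1^2]\subset(0,\sigma_x^2)$. Both parties know $\sigma_x^2$ and $\mathcal I$. Only $\mathtt P_2$ knows $\mathbf K$.*

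The model of [2] is the case $\mathbf K=\sigma_z^2\mathbf I_N$. Put $h_0=\sigma_x^{-2}$. Up to an invertible linear map, the side information is the channel output
$$
(\mathbf K^{-1}-h_0\mathbf I_N)^{1/2}\mathbf X+\mathbf W.\tag{2}
$$

A *spectrum* is a probability measure $\nu$ on $\mathcal I$. Its quantile function is $\lambda_\nu(u)=\min\{\lambda\in\mathcal I:\nu([\sigma_0^2,\lambda])\ge u\}$. Let $\mathcal K_N(\nu)$ be the set of all symmetric matrices with eigenvalues $\lambda_\nu(i/N)$, $1\le i\le N$. Every $\mathbf K$ allowed by Assumption 1 belongs to $\mathcal K_N(\nu_{\mathbf K})$, where $\nu_{\mathbf K}$ is its empirical eigenvalue distribution.

A *demand* is a triple $(\nu,R,\Delta)$ with $0\le R\le\bar R$ and $\Delta>0$, where $\bar R>0$ is an arbitrary fixed bound. The parties share a random seed independent of their observations. The encoder maps $\mathbf X$ and the seed to a bit string. The decoder forms $\hat{\mathbf X}$ from a prefix of this string, the seed, $\mathbf Y$, $\mathbf K$ and its demand. All maps are measurable.

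**Definition III.1** (Universal codes)**.** A set $\mathcal U$ of demands is *achievable* if, for every $\epsilon>0$ and all large $N$, there is one code with the following property. For every $(\nu,R,\Delta)\in\mathcal U$ and every $\mathbf K\in\mathcal K_N(\nu)$, the decoder reads a prefix of rate at most $R+\epsilon$ and
$$
\mathbb P\big(\|\mathbf X-\hat{\mathbf X}\|^2>N(\Delta+\epsilon)\big)\le\epsilon .
$$
The set is *achievable in mean square* if this holds with the last condition replaced by $\mathbb E\|\mathbf X-\hat{\mathbf X}\|^2\le N(\Delta+\epsilon)$.

For $\Delta\le\sigma_0^2$, which is the regime of [2], an encoder that knows $\mathbf K$ needs the Wyner–Ziv rate
$$
R_\nu:=\frac12\int\log\frac\lambda\Delta\,d\nu(\lambda).
$$
The *price of universality* $\rho^*$ is the infimum of those $\rho\ge0$ for which $\{(\nu,R_\nu+\rho,\Delta):\nu\text{ a spectrum}\}$ is achievable.

## IV. Proposed Scheme for Universal Quantization

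### A. A single isotropic auxiliary

Let $\mathbf V$ be $\mathbf X$ plus independent white Gaussian noise of variance $1/\gamma$. We call $\gamma$ its *precision*. Then $\mathtt{cov}(\mathbf X\mid\mathbf Y,\mathbf V)=(\mathbf K^{-1}+\gamma\mathbf I_N)^{-1}$. With $\nu=\nu_{\mathbf K}$, the rate $N^{-1}I(\mathbf X\wedge\mathbf V\mid\mathbf Y)$ and the distortion are therefore
$$
I_\nu(\gamma)=\frac12\int\log(1+\gamma\lambda)\,d\nu(\lambda),\qquad D_\nu(\gamma)=\int\frac{\lambda}{1+\gamma\lambda}\,d\nu(\lambda)=2I_\nu'(\gamma).\tag{3}
$$
For a given $\Delta$, let $\gamma_\nu$ be the least $\gamma\ge0$ with $D_\nu(\gamma)\le\Delta$.

### B. The universal scheme

Different decoders need different precisions. A hash of a fine description helps only a decoder that can recover that description. The encoder must therefore divide its bits among precisions.

**Definition IV.1** (Schedules)**.** A *schedule* is a Borel measure $\pi$ on $[0,\bar R]\times[0,\infty]$ such that $\pi([0,R]\times[0,\infty])\le R$ for all $R$. For a probability measure $\nu$ on $(0,\sigma_x^2]$, let $g_\pi(\nu,R)$ be the largest maximizer of
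$$
\gamma\mapsto\pi([0,R]\times[0,\gamma])-I_\nu(\gamma),\qquad\gamma\ge0,\tag{4}
$$
and put $\Delta_\pi(\nu,R)=D_\nu(g_\pi(\nu,R))$.

Thus $\pi([0,R]\times A)$ is the part of the prefix of rate $R$ that is spent on precisions in $A$. The largest maximizer exists because (4) is upper semicontinuous and tends to $-\infty$. Equivalently, $g_\pi(\nu,R)$ is the largest $g$ such that
$$
\pi([0,R]\times(\gamma,g])\ge I_\nu(g)-I_\nu(\gamma)\quad\text{for all }0\le\gamma\le g.\tag{5}
$$
Taking $\gamma=0$ gives $I_\nu(g_\pi(\nu,R))\le R$. Hence $g_\pi(\nu,R)\le\Gamma:=(e^{2\bar R}-1)/\sigma_0^2$ for every spectrum $\nu$.

To turn $\pi$ into a code, fix $\epsilon,\zeta>0$ and an integer $L$, and put $\eta=\Gamma/L$. Let $\mathbf V_1,\dots,\mathbf V_L$ be observations of $\mathbf X$ of precision $\eta$ with independent noises. Then $\mathbf V^l=(\mathbf V_1,\dots,\mathbf V_l)$ is equivalent to one observation of precision $l\eta$.

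The seed specifies a tree of depth $L$ in which each node of depth $l-1$ has $\lceil\exp(I(\mathbf X\wedge\mathbf V_l\mid\mathbf V^{l-1})+N\zeta)\rceil$ children. Each child carries a codeword drawn independently from $P_{\mathbf V_l|\mathbf V^{l-1}}$, given the codewords of its ancestors. It also carries an independent infinite string of fair bits, its *hash*. Write $\mathbf V^l(w)$ for the first $l$ codewords on the path to a node $w$, and set
$$
b_l(z)=\pi\big([0,z]\times((l-1)\eta,l\eta]\big)+\epsilon/L.\tag{6}
$$

**Algorithm 1** ($\mathtt P_1$'s strategy)

1. Draw a leaf $w^*$ with probability proportional to $p(\mathbf X\mid\mathbf V^L(w^*))$.
2. Proceed in rounds $z=0,\epsilon,\dots,\epsilon\lceil\bar R/\epsilon\rceil$. In round $z$, for each $l$, take the first $\lceil N(b_l(z)+3\zeta)/\log2\rceil$ hash bits of the depth-$l$ node on the path to $w^*$, and append those not yet sent.

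**Algorithm 2** ($\mathtt P_2$'s strategy at rate $R$)

1. Read the string through round $z=\epsilon\lceil R/\epsilon\rceil$.
2. Choose $l\in\{0,\dots,L\}$ maximizing $\Psi(l)=\sum_{i\le l}b_i(z)-I_{\nu_{\mathbf K}}(l\eta)$.
3. Find a node $w$ of depth $l$ whose path agrees with the hash bits received for depths $1,\dots,l$, and which satisfies
$$
\log\frac{p(\mathbf Y\mid\mathbf V^l(w))}{p(\mathbf Y\mid\mathbf V^{l'}(w))}\ge I(\mathbf V^l\wedge\mathbf Y\mid\mathbf V^{l'})-N\zeta\quad\text{for all }0\le l'<l.\tag{7}
$$
4. Output $\mathbb E[\mathbf X\mid\mathbf Y,\mathbf V^l=\mathbf V^l(w)]$, projected onto the ball of radius $2\sigma_x\sqrt N$. Output $0$ if step 3 does not give a unique node.

## V. Analysis

We first record a compactness property of schedules and the performance of the scheme.

**Lemma V.1.** *The set of schedules is compact for weak convergence. For fixed $R$, the map $(\pi,\nu)\mapsto\Delta_\pi(\nu,R)$ is lower semicontinuous.*

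**Proposition V.2.** *For every $\epsilon>0$ there are $L,\zeta,N_0$ such that the following holds for all $N\ge N_0$, all schedules $\pi$, all spectra $\nu$, all $R\le\bar R$ and all $\mathbf K\in\mathcal K_N(\nu)$. Algorithm 2 reads a prefix of rate at most $R+3\epsilon$. Its squared error is at most $N(\Delta_\pi(\nu,R)+\epsilon)$, both in expectation and with probability at least $1-\epsilon$.*

For the converse we draw the eigenbasis at random. Fix $k$ and split the coordinates into the blocks $\{i:(u-1)N/k<i\le uN/k\}$, $1\le u\le k$. Let $N_u$ be their sizes and $\mathbf P_u$ the coordinate projections onto them.

Consider now *any* pair $(\mathbf X,M)$ with $\mathbf X\in\mathbb R^N$ bounded and $M$ finite-valued. Let $\mathbf O$ be independent of it and Haar distributed on $SO(N)$. For $s\in[0,\infty)^k$ put
$$
\mathbf S=\sum_us_u\mathbf P_u,\qquad\mathbf Y_s=\mathbf S^{1/2}\mathbf{OX}+\mathbf W,\qquad\mathbf C=\mathtt{cov}(\mathbf{OX}\mid\mathbf Y_s,M,\mathbf O),\tag{8}
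$$
and let $c_u=\operatorname{tr}(\mathbf P_u\mathbf C)/N_u$. The conditional information density is
$$
\imath_s=\log\frac{p(\mathbf Y_s\mid\mathbf X,\mathbf O)}{p(\mathbf Y_s\mid M,\mathbf O)}=-\log\int e^{\langle\mathbf W,\mathbf S^{1/2}\mathbf O(\mathbf x-\mathbf X)\rangle-\frac12\|\mathbf S^{1/2}\mathbf O(\mathbf x-\mathbf X)\|^2}P_{\mathbf X|M}(d\mathbf x).\tag{9}
$$
Call a sequence of such pairs, with $N\to\infty$, *regular* if

- $\|\mathbf X\|^2\le(\sigma_x^2+o(1))N$ almost surely, with a deterministic $o(1)$;
- for each $s$, $\imath_s/N$ converges in $L^1$ to a constant $F(s)$;
- $F(r\mathbf 1)\to\infty$ as $r\to\infty$.

The next lemma says that the message $M$ contributes the same precision in every block. This is what rules out reverse water-filling.

**Lemma V.3.** *For a regular sequence and almost every $s$, there is $h(s)\in[h_0,\infty)$ such that*
$$
\lim_{N}\mathbb Ec_u=2k\,\partial_uF(s)=\frac1{s_u+h(s)},\qquad1\le u\le k.\tag{10}
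$$

The number $h(s)$ is tied to the white-noise error $m(r):=2\frac d{dr}F(r\mathbf 1)$, which is defined for almost every $r>0$. For $h>0$ let
$$
\beta(h)=-\frac12\log h+\frac12\int_0^\infty\Big(m(r)-\frac1{r+h}\Big)^+dr.\tag{11}
$$

**Proposition V.4.** *For a regular sequence and almost every $s$,*
$$
F(s)=\min_{h>0}\Big\{\beta(h)+\frac1{2k}\sum_u\log(s_u+h)\Big\},\tag{12}
$$
*and the minimum is attained at $h(s)$.*

After a change of sign, (12) is the optimization (4) that a decoder of the layered scheme solves. This yields our main result.

**Theorem V.5.** *Under Assumption 1, let $\mathcal U$ be any set of demands, finite or infinite.*

*(a) $\mathcal U$ is achievable if and only if some schedule $\pi$ satisfies $\Delta_\pi(\nu,R)\le\Delta$ for all $(\nu,R,\Delta)\in\mathcal U$.*

*(b) $\mathcal U$ is achievable in mean square if and only if some random schedule $\pi$ satisfies $\mathbb E\Delta_\pi(\nu,R)\le\Delta$ for all $(\nu,R,\Delta)\in\mathcal U$.*

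A single demand describes an encoder that knows the spectrum but not the eigenbasis.

**Corollary V.6.** *Under either criterion, $\{(\nu,R,\Delta)\}$ is achievable if and only if $R\ge I_\nu(\gamma_\nu)$. For $\Delta\le\sigma_0^2$, this rate is strictly larger than $R_\nu$ unless $\nu$ is a point mass.*

The curve (3) is also the random-coding curve of [10]. By Theorem 3 of that paper it lies within $0.11$ bit of reverse water-filling. Not knowing the spectrum can cost considerably more. Let $\nu_p=(1-p)\delta_{\sigma_0^2}+p\,\delta_{\sigma_1^2}$, and let $t_p$ be as in the introduction.

**Theorem V.7.** *Let $\Delta\le\sigma_0^2<\sigma_1^2<\sigma_x^2$. The price of universality, for the excess-distortion criterion, is*
$$
\rho^*=\max\big\{I_{\nu_p}(\gamma_\mu)-R_{\nu_p}:\ 0\le p\le1,\ \mu\text{ a spectrum with }R_\mu=R_{\nu_p}\big\}.\tag{13}
$$
*It suffices to consider $\mu$ with at most two atoms. If $\Delta\le\sigma_0^2/2$, one atom suffices and*
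$$
\rho^*=\max_{0\le p\le1}\ \frac{1-p}{2}\log(1+t_0-t_p)+\frac p2\log(1+t_1-t_p).\tag{14}
$$
*In all cases $0<\rho^*<\frac12\log(1+\Delta/\sigma_0^2)$, and the upper bound is approached as $\sigma_1\to\infty$ (with $\sigma_x>\sigma_1$).*

The price is thus set by two decoders with equal Wyner–Ziv rates, one of which must pay for the precision that the other needs. For $\Delta=\sigma_0^2/2$ and $\sigma_1^2=100\sigma_0^2$ it is about $0.13$ bit. For $\Delta=\sigma_0^2$ it tends to half a bit as $\sigma_1\to\infty$.

Under the mean-square criterion the price is positive by Corollary V.6 and at most $\rho^*$ by Theorem V.5. Part (b) of that theorem characterizes it, but we do not evaluate it in closed form.

## VI. Proofs

### A. Proof for Lemma V.1

Schedules have bounded mass on a compact space. Their defining constraint passes to weak limits, by the portmanteau theorem applied to the whole space and to the open sets $[0,R')\times[0,\infty]$ with $R'\downarrow R$. This gives compactness.

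Let $\pi_n\to\pi$ and $\nu_n\to\nu$, and put $g_n=g_{\pi_n}(\nu_n,R)$. Then $I_{\nu_n}\to I_\nu$ locally uniformly. Since $I_{\nu_n}(g_n)\le R$ and $I_\nu$ is unbounded, the $g_n$ are bounded. Suppose $g_n\to g$ along a subsequence. For $\gamma<g$ and small $\delta>0$, the portmanteau theorem and (5) give
$$
\pi([0,R]\times[\gamma+\delta,g+\delta])\ge\limsup_n\pi_n([0,R]\times(\gamma+\delta,g_n])\ge I_\nu(g)-I_\nu(\gamma+\delta).
$$
Letting $\delta\downarrow0$ shows that $g$ satisfies (5). Hence $g\le g_\pi(\nu,R)$ and $\lim D_{\nu_n}(g_n)=D_\nu(g)\ge\Delta_\pi(\nu,R)$. ∎

### B. Proof for Proposition V.2

*a) An ideal distribution.* Let $Q_l$ be the joint law of the tree and $\mathbf X$ when a leaf $w^*$ is chosen uniformly and $\mathbf X$ is drawn from $p(\cdot\mid\mathbf V^l(w^*))$. Then $Q_0$ is the true law. Given $\mathbf V^{l-1}$, the centred pair $(\mathbf X,\mathbf V_l)$ has i.i.d. Gaussian coordinates. Lemma II.2 and Chebyshev's inequality therefore give $\mathtt d_{\mathtt{TV}}(Q_l,Q_{l-1})\to0$.

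Under $Q_L$, the conditional law of $w^*$ given $\mathbf X$ and the tree is the one used in Algorithm 1. The side information is generated from $\mathbf X$ by the same channel in both cases. So we may work under $Q_L$, at a cost $o(1)$ in probability that does not depend on $\mathbf K$ or $\pi$.

*b) Decoding.* Under $Q_L$, the vectors $(\mathbf X,\mathbf Y,\mathbf V^L(w^*))$ have their nominal Gaussian law. In the eigenbasis of $\mathbf K$, the left side of (7) for the true node is a sum of $N$ independent Gaussian information densities, each of variance at most $1$. The true node thus passes (7) with probability $1-O(1/N)$.

Consider a wrong node whose path agrees with the true path exactly up to depth $l'$. Given $\mathbf Y$ and the true codewords, its remaining codewords have law $P_{\mathbf V^l|\mathbf V^{l'}}$. The likelihood ratio in (7) then has mean one. So the node passes with probability at most $\exp(N\zeta-I(\mathbf V^l\wedge\mathbf Y\mid\mathbf V^{l'}))$. Independently, its hashes agree with probability at most $\exp(-N\sum_{l'<i\le l}(b_i(z)+3\zeta))$.

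There are at most $2^L\exp(I(\mathbf X\wedge\mathbf V^l\mid\mathbf V^{l'})+N(l-l')\zeta)$ such nodes. Moreover,
$$
I(\mathbf X\wedge\mathbf V^l\mid\mathbf V^{l'})-I(\mathbf V^l\wedge\mathbf Y\mid\mathbf V^{l'})=N\big(I_{\nu_{\mathbf K}}(l\eta)-I_{\nu_{\mathbf K}}(l'\eta)\big)\le N\sum_{l'<i\le l}b_i(z),
$$
because $\Psi(l)\ge\Psi(l')$. Hence some wrong node is accepted with probability at most $L2^Le^{-N\zeta}$.

For the true node, the error before projection is Gaussian with covariance $(\mathbf K^{-1}+l\eta\mathbf I_N)^{-1}$. Projection does not increase the error when $\|\mathbf X\|\le2\sigma_x\sqrt N$. So the squared error is at most $N(D_{\nu_{\mathbf K}}(l\eta)+\zeta)$ with probability $1-o(1)$, uniformly. Because of the projection, $\|\mathbf X-\hat{\mathbf X}\|^2/N$ has a bounded second moment. The same bound therefore holds in expectation up to $o(N)$.

*c) Rate and distortion.* The rate read is at most $R+2\epsilon+3L\zeta+L/N$. The functions $I_{\nu_{\mathbf K}},D_{\nu_{\mathbf K}}$ differ from $I_\nu,D_\nu$ by $O(1/N)$ on $[0,\Gamma]$, uniformly in $\nu$.

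Let $g=g_\pi(\nu,R)$. If $l\eta<g$, then (5), (6) and $I_\nu'\le\sigma_x^2/2$ give
$$
0\ge\Psi(\lceil g/\eta\rceil)-\Psi(l)\ge\frac\epsilon\Gamma(g-l\eta)-\frac{\sigma_x^2\eta}2-O(1/N).
$$
So $l\eta\ge g-\sigma_x^2\Gamma\eta/\epsilon$ for large $N$ in every case. Since $-\sigma_x^4\le D_\nu'\le0$, the claim follows by taking $L$ large, then $\zeta$ small, then $N$ large. ∎

### C. Proof for Lemma V.3

Let $F_N(s)=\mathbb E\imath_s/N=N^{-1}I(\mathbf X\wedge\mathbf Y_s\mid M,\mathbf O)$. Apply Lemma II.1 to the law of $\mathbf{OX}$ given $(M,\mathbf O)$. It shows that $F_N$ is concave and that $\partial_uF_N=\frac{N_u}{2N}\mathbb Ec_u$. The $c_u$ are uniformly bounded. So $F$ is concave and Lipschitz, and $\mathbb Ec_u\to a_u:=2k\,\partial_uF(s)$ wherever $F$ is differentiable.

We have $\mathbb E\|\mathbf P_u\mathbf{OX}\|^2\le(\sigma_x^2+o(1))N_u$. Estimating this block by a multiple of $\mathbf P_u\mathbf Y_s$ gives, for every $s$,
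$$
\limsup_N\mathbb Ec_u\le\frac1{s_u+h_0}.\tag{15}
$$

*a) An identity from rotation invariance.* Take $i$ in block $u$ and $j$ in block $v$, where $s_u\ne s_v$. Let $\mathbf G_\theta$ be the rotation by $\theta$ in the $(i,j)$ plane. Since $\mathbf G_\theta\mathbf O$ is Haar distributed, replacing $\mathbf S$ by $\mathbf G_\theta^T\mathbf S\mathbf G_\theta$ does not change the conditional mutual information. At $\theta=0$, the first and second derivatives of this matrix are
$$
\pm(s_v-s_u)(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)\qquad\text{and}\qquad2(s_v-s_u)(\mathbf e_i\mathbf e_i^T-\mathbf e_j\mathbf e_j^T).
$$
The second derivative of the mutual information in $\theta$ vanishes. As $\mathbf C$ is bounded, we may differentiate under the expectation, and (1) gives
$$
\mathbb E[\mathbf C_{ii}-\mathbf C_{jj}]=(s_v-s_u)\,\mathbb E[\mathbf C_{ii}\mathbf C_{jj}+\mathbf C_{ij}^2].
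$$
Averaging over $i$ and $j$, we obtain
$$
\mathbb E[c_u-c_v]=(s_v-s_u)\,\mathbb E\Big[c_uc_v+\frac{\|\mathbf P_u\mathbf C\mathbf P_v\|_F^2}{N_uN_v}\Big].\tag{16}
$$

*b) The last term.* By (1), the derivative of $\mathbb E\operatorname{tr}\mathbf C$ in the direction $\mathbf 1$ is $-\mathbb E\|\mathbf C\|_F^2$. Since $0\le\mathbb E\operatorname{tr}\mathbf C\le\kappa N$, the integral of $\mathbb E\|\mathbf C\|_F^2$ over any bounded box of values of $s$ is $O(N)$. By Fatou's lemma, $\liminf_NN^{-2}\mathbb E\|\mathbf C\|_F^2=0$ for almost every $s$.

*c) Concentration of $c_u$.* Let $F$ be differentiable at $s$. Put $\mathbf U=\mathbb E[\mathbf{OX}\mid\mathbf Y_s,M,\mathbf O]$ and $\mathbf E=\mathbf P_u(\mathbf{OX}-\mathbf U)$. For $\delta>0$, take a further observation $\mathbf Y'=\sqrt\delta\,\mathbf P_u\mathbf{OX}+\mathbf W'$ with fresh standard Gaussian noise. The conditional information density $\imath'$ of the pair $(\mathbf Y_s,\mathbf Y')$ has the law of $\imath_{s+\delta\mathbf e_u}$, as (9) shows.

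Let $q$ be the density of $\mathcal N(\sqrt\delta\,\mathbf P_u\mathbf U,\mathbf I_N)$, and let $\Xi=\log[p(\mathbf Y'\mid\mathbf Y_s,M,\mathbf O)/q(\mathbf Y')]$. Writing $\log[p(\mathbf Y'\mid\mathbf X,\mathbf O)/q(\mathbf Y')]$ in two ways gives
$$
\frac\delta2\|\mathbf E\|^2+\sqrt\delta\,\langle\mathbf W',\mathbf E\rangle=\imath'-\imath_s+\Xi.\tag{17}
$$
The inner product has mean zero and is $O(\sqrt N)$ in $L^1$. Taking expectations shows that $\mathbb E\Xi/N$ tends to
$$
\omega(\delta):=\delta\,\partial_uF(s)-F(s+\delta\mathbf e_u)+F(s).
$$
Since $\mathbb Ee^{-\Xi}=1$, the negative part of $\Xi$ has mean at most $1$. Hence $\mathbb E|\Xi|\le\mathbb E\Xi+2$. Regularity and (17) now yield
$$
\limsup_N\mathbb E\Big|\frac{\|\mathbf E\|^2}{N}-2\partial_uF(s)\Big|\le\frac{4\omega(\delta)}\delta .
$$
The right side tends to $0$ with $\delta$. Since $c_u=\mathbb E[\|\mathbf E\|^2\mid\mathbf Y_s,M,\mathbf O]/N_u$, we get $c_u\to a_u$ in $L^1$. By boundedness, $\mathbb E[c_uc_v]\to a_ua_v$.

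*d) Conclusion.* Passing to the limit in (16) along a subsequence given by part b), we get $a_u-a_v=(s_v-s_u)a_ua_v$ for almost every $s$. If one $a_u$ vanished, all would, and $s$ would maximize the concave function $F$. This is impossible because $F$ is unbounded. Dividing by $a_ua_v$ shows that $1/a_u-s_u$ does not depend on $u$. By (15), its value is at least $h_0$. ∎

### D. Proof for Proposition V.4

For $h>0$ put $Q_h(s)=F(s)-\frac1{2k}\sum_u\log(s_u+h)$. We show that $Q_h(s)\le\beta(h)$ for all $s\in(0,\infty)^k$, with equality when $h=h(s)$ for almost every $s$.

*a) The diagonal.* This step is the single-crossing argument of [22]. Let $m_N(r)=N^{-1}\mathbb E\operatorname{tr}\mathbf C$ at $s=r\mathbf 1$. Then $m_N'=-N^{-1}\mathbb E\|\mathbf C\|_F^2\le-m_N^2$, so
$$
m_N(r')\le\frac{m_N(r)}{1+(r'-r)m_N(r)}\qquad\text{for }r'>r.
$$
Wherever $m(r)$ exists, we have $m_N(r)\to m(r)$. Also $0<m(r)\le1/(r+h_0)$, by unboundedness and (15). Thus $\beta$ is finite and $1/m(r)-r$ is nondecreasing.

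The derivative of $Q_h(r\mathbf 1)$ is $\frac12(m(r)-1/(r+h))$. It changes sign at most once, from positive to negative. Since $Q_h(0)=-\frac12\log h$, it follows that
$$
\sup_{r\ge0}Q_h(r\mathbf 1)=\beta(h),\tag{18}
$$
and the supremum is attained at any $r>0$ where the derivative exists and vanishes.

*b) A change of variables.* At every $s\in(0,\infty)^k$, the function $F$ has a supergradient with coordinates $1/(2k(s_u+h'))$ for some $h'\in[h_0,\infty)$. To see this, take a limit of the gradients (10). The value $h'=\infty$ is excluded because $F$ is unbounded.

Fix $h$, put $\alpha_u=1/(s_u+h)$, and write $q(\alpha)=Q_h(s)$ for $\alpha\in(0,1/h)^k$. Composing the supergradient inequality with this smooth change of variables gives, for small $\xi$,
$$
q(\alpha+\xi)\le q(\alpha)+\langle p,\xi\rangle+\kappa\|\xi\|^2,\qquad p_u=\frac1{2k}\cdot\frac{h'-h}{1+(h'-h)\alpha_u}.\tag{19}
$$
This bound is uniform, and $p$ is bounded, for $\alpha$ in compact sets. The denominators in (19) equal $(s_u+h')/(s_u+h)>0$. Consequently
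$$
p_up_v\ge0,\qquad p_u-p_v=2k(\alpha_v-\alpha_u)p_up_v.\tag{20}
$$

*c) The inequality.* Let $\bar\alpha$ be the mean of the coordinates of $\alpha$, and put $d=\alpha-\bar\alpha\mathbf 1$. For $0\le\tau\le1$ define
$$
\alpha(\tau)=\bar\alpha\mathbf 1+\tau d,\qquad\varphi(\tau)=q(\alpha(\tau))-q(\alpha).
$$
The function $\varphi$ is Lipschitz and $\varphi(1)=0$. Wherever it is differentiable in $(0,1)$, (19) forces $\varphi'(\tau)=\langle p,d\rangle$, with $p$ taken at $\alpha(\tau)$. Using $\sum_ud_u=0$ and (20), we find
$$
\varphi'(\tau)=\frac1{2k}\sum_{u,v}(d_u-d_v)(p_u-p_v)=-\tau\sum_{u,v}(d_u-d_v)^2p_up_v .
$$
Therefore
$$
0\le-\varphi'(\tau)\le\kappa\Big(\sum_up_u\Big)^2.\tag{21}
$$
In particular $q(\alpha(\tau))\ge q(\alpha)$ for all $\alpha$ and $\tau$. Taking $\tau=0$ and using (18) gives $Q_h(s)\le\beta(h)$.

*d) Equality.* Let $s$ be a point at which (10) holds and $F$ has a second-order expansion. Almost every $s$ qualifies. Take $h=h(s)$. Then $\nabla q(\alpha)=0$, so $q(\alpha+\delta\mathbf 1)\ge q(\alpha)-\kappa\delta^2$ for $|\delta|\le\delta_0$, with some $\delta_0>0$. Part c), applied at the point $\alpha+\delta\mathbf 1$, now gives
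$$
q(\alpha(\tau)+\delta\mathbf 1)\ge q(\alpha)-\kappa\delta^2\qquad(0\le\tau\le1,\ |\delta|\le\delta_0).\tag{22}
$$
Combining (22) with (19) at $\alpha(\tau)$, and decreasing $\delta_0$ if needed, we get
$$
0\le\varphi(\tau)+\delta\sum_up_u+\kappa_1\delta^2 .
$$
Choose $\delta=-\sum_up_u/\kappa_2$, where $\kappa_2\ge2\kappa_1$ is so large that $|\delta|\le\delta_0$ for all $\tau$. This yields $(\sum_up_u)^2\le2\kappa_2\varphi(\tau)$.

By (21), $-\varphi'\le\kappa\varphi$ almost everywhere. So $e^{\kappa\tau}\varphi(\tau)$ is nondecreasing. It is also nonnegative and vanishes at $\tau=1$. Hence $\varphi\equiv0$, and $\sum_up_u=0$ along the whole segment.

At $\tau=0$ we obtain $q(\bar\alpha\mathbf 1)=q(\alpha)$. Then (19) and (22) give $|q((\bar\alpha+\delta)\mathbf 1)-q(\bar\alpha\mathbf 1)|\le\kappa\delta^2$. Thus $Q_h(r\mathbf 1)$ has derivative zero at $r=1/\bar\alpha-h>0$, where its value is $Q_h(s)$. By part a), $Q_h(s)=\beta(h)$. ∎

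### E. Proof for Theorem V.5

Sufficiency follows from Proposition V.2. For (b), the parties draw $\pi$ from the seed.

For necessity, first take finitely many demands $(\nu_j,R_j,\Delta_j)$ with $R_1\le\dots\le R_J$, and fix $k$. Take codes as in Definition III.1 with $\epsilon=\epsilon_N\to0$. Let $M_j$ be the prefix of rate $R_j+\epsilon_N$. Give decoder $j$ the covariance $\mathbf O^T\operatorname{diag}(\lambda_{\nu_j}(i/N))\mathbf O$, with $\mathbf O$ Haar distributed and side information generated by (2). Define a loss $\mathcal L$ as follows.

- In case (a), $\mathcal L$ is the number of $j$ with $\|\mathbf X-\hat{\mathbf X}_j\|^2>N(\Delta_j+\epsilon_N)$. Then $\mathbb E\mathcal L\to0$.
- In case (b), fix weights $w_j\ge0$ and let $\mathcal L=N^{-1}\sum_jw_j\|\mathbf X-\hat{\mathbf X}_j\|^2$. Then $\mathbb E\mathcal L\le\sum_jw_j\Delta_j+o(1)$.

*a) Selecting a class of source vectors.* Let $\mathcal S=\{\mathbf x:|\,\|\mathbf x\|^2/N-\sigma_x^2|\le N^{-1/4}\}$. Its probability tends to one. Let $P_0$ be the source law conditioned on $\mathcal S$. Fix the seed, so that each $M_j$ is a function of $\mathbf X$. Let $\imath_s^j$ be (9) for the pair $(\mathbf X,M_j)$ under $P_0$.

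In (9) we have $\|\mathbf x-\mathbf X\|\le\kappa\sqrt N$. So, for $s$ in a bounded set, $\imath_s^j$ is $\kappa\sqrt N$-Lipschitz in $\mathbf W$. It is $\kappa(\sqrt N\|\mathbf W\|+N)$-Lipschitz in $\mathbf O$, and also in $(\sqrt{s_u})_u$. The variance bounds of Section II and the last Lipschitz bound give
$$
\mathtt{var}(\imath_s^j\mid\mathbf X)\le\kappa N,\qquad\mathbb E\big[|\imath_s^j-\imath_{s'}^j|\bigm|\mathbf X\big]\le\kappa N\max_u\big|\sqrt{s_u}-\sqrt{s_u'}\big|.\tag{23}
$$
These bounds hold for any source law on $\mathcal S$. Taking $s'=0$ shows that $e_s^j(\mathbf x):=N^{-1}\mathbb E[\imath_s^j\mid\mathbf X=\mathbf x]$ is bounded, uniformly in $N$ and the seed.

Enumerate the rational points $s^1,s^2,\dots$ of $[0,\infty)^k$. Give $\mathbf x\in\mathcal S$ the label
$$
\Lambda(\mathbf x)=\big(\lfloor A_N\,e_{s^a}^j(\mathbf x)\rfloor\big)_{j\le J,\ a\le A_N},
$$
where $A_N\to\infty$ so slowly that at most $N$ labels are possible.

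A *class* is a value of the seed together with a label $\ell$ such that $P_0(\Lambda=\ell)\ge N^{-2}$. The seed and $\mathbf X$ fall in some class with probability $1-o(1)$. We can therefore choose, for each large $N$, a class on which the conditional mean of $\mathcal L$ is at most $(1+o(1))\mathbb E\mathcal L$. From now on we condition on this class. This changes the law of $\mathbf X$, but it does not change $\mathbf O$ or the side-information channels.

Project each $\hat{\mathbf X}_j$ onto the smallest centred ball containing $\mathcal S$, which can only reduce its error. Along a subsequence, $N^{-1}\mathbb E\|\mathbf X-\hat{\mathbf X}_j\|^2$ converges to some $\delta_j$. The normalized errors are now bounded, so
$$
\delta_j\le\Delta_j\text{ for all }j\ \text{ in case (a)},\qquad\sum_jw_j\delta_j\le\sum_jw_j\Delta_j\ \text{ in case (b)}.\tag{24}
$$

*b) Regularity.* Let $\tilde\imath_s^{\,j}$ be (9) computed for the conditioned source. By Bayes' rule,
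$$
\imath_s^j-\tilde\imath_s^{\,j}=\log P_0(\Lambda=\ell\mid\mathbf Y_s,M_j,\mathbf O)-\log P_0(\Lambda=\ell\mid M_j).
$$
For any random variable $T$ we have $\mathbb E[1/P_0(\Lambda=\ell\mid T)\mid\Lambda=\ell]\le1/P_0(\Lambda=\ell)\le N^2$. By Jensen's inequality, $\mathbb E|\imath_s^j-\tilde\imath_s^{\,j}|\le4\log N$ on the class.

Together with (23) and the definition of the label, this shows that for each rational $s$, the variable $\tilde\imath_s^{\,j}/N$ is within $o(1)$ of a bounded deterministic sequence in $L^1$. A diagonal subsequence and the second bound in (23) then give $L^1$ convergence to a constant $F_j(s)$, for all $s$ and $j$.

The conditioned source has density at most $2N^2$ with respect to $\mathcal N(0,\sigma_x^2\mathbf I_N)$. So the density of $\mathbf Y_{r\mathbf 1}$ given $\mathbf O$ is at most $2N^2$ times that of $\mathcal N(0,(1+r\sigma_x^2)\mathbf I_N)$. It follows that
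$$
I(\mathbf X\wedge\mathbf Y_{r\mathbf 1}\mid\mathbf O)\ge\frac N2\log(1+r\sigma_x^2)-\frac N2+\frac{N+r\,\mathbb E\|\mathbf X\|^2}{2(1+r\sigma_x^2)}-\log(2N^2).
$$
The last three terms sum to $o(N)$ because $\mathbf X\in\mathcal S$. Conditioning on $M_j$ reduces the left side by at most $N(R_j+\epsilon_N)$. Hence
$$
F_j(r\mathbf 1)\ge\tfrac12\log(1+r\sigma_x^2)-R_j.\tag{25}
$$
Each sequence $(\mathbf X,M_j)$ is therefore regular. Let $m_j,\beta_j,h_j(\cdot)$ be the associated functions.

*c) Constructing the schedule.* Let $B_j$ be the measure on $[0,\infty)$ with density
$$
\gamma\mapsto\frac12\int_0^\infty\mathbb 1\Big\{m_j(r)\le\frac1{r+h_0+\gamma}\Big\}\frac{dr}{(r+h_0+\gamma)^2}.
$$
Since $\int_0^\infty(r+h)^{-2}dr=1/h$, (11) and Fubini's theorem give
$$
B_j([0,\gamma])=\beta_j(h_0)-\beta_j(h_0+\gamma).\tag{26}
$$
Integrating first over $\gamma$, and using $m_j(r)\le1/(r+h_0)$ and (25), we find the total mass
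$$
B_j([0,\infty))=\frac12\int_0^\infty\Big(\frac1{r+h_0}-m_j(r)\Big)dr=\lim_{r\to\infty}\Big(\tfrac12\log(1+r\sigma_x^2)-F_j(r\mathbf 1)\Big)\le R_j .
$$
Because $M_j$ is a prefix of $M_{j+1}$, we have $m_{j+1}\le m_j$ almost everywhere. Thus $B_j\le B_{j+1}$, with equality if $R_j=R_{j+1}$. With $B_0=0$, the measure
$$
\pi_k=\sum_j\delta_{R_j}\otimes(B_j-B_{j-1})
$$
is a schedule, and $\pi_k([0,R_j]\times\cdot)=B_j$.

Let $\nu^s$ be the uniform distribution on the $k$ numbers $1/(s_u+h_0)$. Up to a term free of $\gamma$, the function $I_{\nu^s}(\gamma)$ equals $\frac1{2k}\sum_u\log(s_u+h_0+\gamma)$. By Proposition V.4 and (26), the number $h_j(s)-h_0\ge0$ maximizes $B_j([0,\gamma])-I_{\nu^s}(\gamma)$ for almost every $s$. By Lemma V.3,
$$
\Delta_{\pi_k}(\nu^s,R_j)\le D_{\nu^s}(h_j(s)-h_0)=\lim_NN^{-1}\mathbb E\big\|\mathbf X-\mathbb E[\mathbf X\mid\mathbf Y_s,M_j,\mathbf O]\big\|^2.\tag{27}
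$$

Suppose that $s_u\ge1/\lambda_{\nu_j}((u-1)/k)-h_0$ for all $u$. By (2), the side information of decoder $j$ can then be simulated from $(\mathbf Y_s,\mathbf O)$, by scaling coordinates, adding independent noise and applying a linear map. So the right side of (27) is at most $\delta_j$. Let $s$ tend to this lower corner through points where (27) holds. Lemma V.1 gives
$$
\Delta_{\pi_k}(\nu_{j,k},R_j)\le\delta_j,
$$
where $\nu_{j,k}$ is uniform on the numbers $\lambda_{\nu_j}((u-1)/k)$.

*d) Passing to the limit.* As $k\to\infty$, we have $\nu_{j,k}\to\nu_j$, and $\pi_k\to\pi$ along a subsequence. The $\delta_j$ depend on $k$ but always satisfy (24). In case (a), Lemma V.1 gives $\Delta_\pi(\nu_j,R_j)\le\Delta_j$ for all $j$.

In case (b), it gives for every $w\ge0$ a schedule with $\sum_jw_j\Delta_\pi(\nu_j,R_j)\le\sum_jw_j\Delta_j$. Let $\mathcal A$ be the set of vectors in $[0,\sigma_x^2]^J$ that dominate $(\Delta_\pi(\nu_j,R_j))_j$ for some $\pi$. This set is compact by Lemma V.1. By the separation theorem, $(\Delta_j)_j$ lies in the closed convex set $\operatorname{conv}\mathcal A+[0,\infty)^J$. This provides the required random schedule.

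Finally, let $\mathcal U$ be infinite. By Lemma V.1, each demand defines a closed subset of the compact space of schedules in case (a), and of the compact space of laws on schedules in case (b). Every finite subfamily of these sets intersects, so the whole family does. ∎

### F. Proof for Corollary V.6

Every schedule satisfies $I_\nu(g_\pi(\nu,R))\le R$. Equality holds for the schedule that puts mass $R$ at the point $(R,I_\nu^{-1}(R))$. This proves the first claim under both criteria.

For the second, put $a(\lambda)=\lambda/(1+\gamma_\nu\lambda)$, so that $\int a\,d\nu=\Delta$. Then
$$
2(I_\nu(\gamma_\nu)-R_\nu)=\log\int a\,d\nu-\int\log a\,d\nu .
$$
Since $a$ is strictly increasing, this is positive unless $\nu$ is a point mass. ∎

### G. Proof for Theorem V.7

Rescale so that $\Delta=1$. Then $0<t_1<t_0\le1$ and $R_{\nu_p}=-\frac12\log t_p$. Define
$$
f(p,\gamma)=I_{\nu_p}(\gamma)-R_{\nu_p}=\frac{1-p}2\log(t_0+\gamma)+\frac p2\log(t_1+\gamma),
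$$
and let $G(p)=\max\{\gamma_\mu:R_\mu=R_{\nu_p}\}$. The right side of (13) is $\rho_0:=\max_pf(p,G(p))$. The maxima exist by compactness.

*a) Properties of $\rho_0$.* The point mass at $1/t_p$ shows that $G(p)\ge1-t_p$. Also $G(p)<1$, since $D_\mu(1)<1$. Hence $\rho_0<\frac12\log(1+t_0)$. For fixed $p>0$ we have $f(p,1-t_p)\to\frac{1-p}2\log(1+t_0)$ as $t_1\to0$, so this bound is approached. Positivity follows from
$$
e^{4f(1/2,\,1-t_{1/2})}=1+(1-t_{1/2})(\sqrt{t_0}-\sqrt{t_1})^2>1.
$$

Under one moment constraint, the linear functional $\mu\mapsto D_\mu(G(p))$ is maximized by a measure with at most two atoms. That measure attains $G(p)$.

Suppose that $t_0\le1/2$, and take $\gamma=1-t_p\ge t_0$. The function $u\mapsto1/(e^u+\gamma)$ is concave where $e^u\le\gamma$. Jensen's inequality, with $u=-\log\lambda$, gives $D_\mu(\gamma)\le1$ whenever $R_\mu=R_{\nu_p}$. So $G(p)=1-t_p$, and (13) reduces to (14). It remains to show that $\rho^*=\rho_0$.

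*b) Lower bound.* Suppose that the excess $\rho$ is achievable, and let $\pi$ be given by Theorem V.5(a). Fix $p$ and $\mu$ with $R_\mu=R_{\nu_p}$. Put $R=R_{\nu_p}+\rho$, $g=g_\pi(\nu_p,R)$ and $g'=g_\pi(\mu,R)$. Then $D_{\nu_p}(g)\le1$ and $g'\ge\gamma_\mu$.

If $g\ge\gamma_\mu$, then $R\ge I_{\nu_p}(g)\ge I_{\nu_p}(\gamma_\mu)$. Otherwise, apply (5) to $\nu_p$ on $(0,g]$ and to $\mu$ on $(g,g']$. This gives
$$
R\ge I_{\nu_p}(g)+I_\mu(\gamma_\mu)-I_\mu(g)\ge I_{\nu_p}(\gamma_\mu).
$$
The last step uses $2I_\mu'=D_\mu\ge1\ge D_{\nu_p}=2I_{\nu_p}'$ on $[g,\gamma_\mu]$. Hence $\rho\ge\rho_0$.

*c) An optimal schedule.* Define $g(p)$ by $f(p,g(p))=\rho_0$. Then $g(p)\ge G(p)\ge1-t_p$ and $g(0)=e^{2\rho_0}-t_0>0$. By implicit differentiation,
$$
g'(p)=\frac1{D_{\nu_p}(g(p))}\log\frac{t_0+g(p)}{t_1+g(p)}>0.\tag{28}
$$
Put $R(p)=R_{\nu_p}+\rho_0=I_{\nu_p}(g(p))$. Spend the bits up to rate $R(0)$ on precision $g(0)$, and the bit at rate $R(p)$ on precision $g(p)$. Formally, $\pi$ is the image of Lebesgue measure on $[0,R(1)]$ on the graph of this assignment.

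Let $\nu$ be any spectrum, and choose $p$ with $R_\nu=R_{\nu_p}$. As $g(p)\ge G(p)\ge\gamma_\nu$, it suffices to show that $g(p)$ satisfies (5) at rate $R(p)$. The function (4) is at most $0$ for $\gamma<g(0)$. At $\gamma=g(q)$ with $q\le p$, it equals
$$
\psi(q)=R(q)-I_\nu(g(q)).
$$

We have $\psi(p)\ge0$. Indeed, $\log(1+\gamma\lambda)$ is convex in $\log\lambda$, and $\nu_p$ has the same mean of $\log\lambda$ as $\nu$ with all its mass at the endpoints. So $I_\nu\le I_{\nu_p}$.

We claim that $\psi'(q)\ge0$ whenever $\psi(q)\ge0$. Then $\psi$ is nondecreasing after any point where it is positive. Hence $\psi(q)\le\psi(p)$ for all $q\le p$, which gives (5).

To prove the claim, write $g=g(q)$. For $i=0,1$ put $x_i=g/(t_i+g)$ and $y_i=1-x_i$, and define
$$
a=\log\frac{x_1}{x_0},\qquad b=\log\frac{y_0}{y_1},\qquad d=x_1-x_0=y_0-y_1,\qquad\bar x=x_0+qd.
$$
These numbers are positive. We have $2R'(q)=\log(t_0/t_1)=a+b$ and $e^{-2R(q)}=y_0e^{-qb}$. Since $gD_{\nu_q}(g)=\bar x$, (28) reads $g'(q)=ga/\bar x$.

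If $\psi(q)\ge0$, then $I_\nu(g)\le R(q)$, and Jensen's inequality gives
$$
gD_\nu(g)=1-\int\frac{d\nu(\lambda)}{1+g\lambda}\le1-e^{-2I_\nu(g)}\le1-y_0e^{-qb}\le x_0+qby_0\le\bar x+qbd.
$$
The last step uses $y_0=y_1+d$ and $by_1\le d$. Therefore
$$
2\psi'(q)=a+b-\frac a{\bar x}\,gD_\nu(g)\ge\frac b{\bar x}(\bar x-qad).
$$

Put $A=d/x_0=e^a-1$. Then $a\le A$, and $A=(t_0-t_1)/(t_1+g)\le t_0/g$. Since $t_0\le1$,
$$
g\ge1-t_q\ge t_0\big(1-e^{-q(a+b)}\big)\ge t_0\frac{qa}{1+qa}.
$$
Hence $qaA\le1+qa\le1+qA$. Multiplying by $x_0$ gives $qad\le\bar x$, which proves the claim. By Theorem V.5(a), $\rho^*\le\rho_0$. ∎
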